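# Algorithmic Monoculture with Gaussian Noise: The Paradox Is Universal for Exactly Two Firms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg and Raghavan (2021) showed that two competing firms can each prefer a shared, more accurate ranking algorithm to private evaluation, although both lose when they adopt it. Under two conditions on the ranking model, this paradox is universal: it occurs for every distribution of candidates and every level of private accuracy. They left open whether Gaussian noise satisfies the conditions with more than three candidates, and whether universality extends to more than two firms. We answer both questions. For two firms, we prove the conditions for any number of candidates, for a class of noise distributions that includes the Gaussian and the logistic. For every $k\ge3$ firms, we construct candidate distributions on which no accuracy of the algorithm produces the paradox, in both the Gaussian and the Mallows model. The candidate values can be deterministic or independent and identically distributed. In these markets the inefficiency is reversed: universal adoption can improve welfare without being an equilibrium.

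## 1 Introduction

In the hiring game of Kleinberg and Raghavan (2021), each of $k$ firms hires one of $n$ candidates whose values it cannot observe. A firm follows either its own noisy ranking or the ranking of an algorithm available to all firms. The firms then arrive in random order, and each takes its favorite remaining candidate. The algorithm may be more accurate than any private ranking, but all of its users make the same mistakes.

The central result for this game is an analogue of Braess's paradox. With two firms, there is an accuracy at which using the algorithm is strictly dominant, yet welfare would be higher if neither firm used it. The result holds for every candidate distribution and every private accuracy, provided that the ranking model satisfies two conditions. Kleinberg and Raghavan verified these conditions for the Mallows (1957) model. For random utility models (Thurstone, 1927), they verified them for Gaussian and Laplace noise with only three candidates.

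The restriction to three candidates matters. They also found that Laplace noise violates the first condition with fifteen candidates, and that Gumbel noise turns this strict inequality into an equality. Whether Gaussian noise satisfies the conditions for all $n$ was posed as an open question. They further found a three-firm Mallows example of the paradox by computation, and left open whether their theorem generalizes to $k>2$.

Later work has studied other aspects of monoculture. Peng and Garg (2024a,b) analyzed matching markets with a continuum of applicants, where the benefit of independent evaluation depends on the tail of the noise. Baek et al. (2025) considered strategic interviewing, and Hedden and Raghavan (2026) reviewed the objections to monoculture. Closest to our setting, Kleinberg et al. (2026) proved that the price of anarchy is at most $2$ for any number of firms, in a class of models that includes log-concave noise. Their bound limits the size of the welfare loss but does not determine whether the paradox occurs.

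**Contribution.** We first settle the Gaussian question affirmatively. For noise with density $f$ and distribution function $F$, the main quantity is the reversed hazard rate $f/F$.

**Proposition 1.1 (two firms, informal).** *If $f$ is log-concave and $f/F$ is strictly log-concave, then both conditions hold for every $n\ge3$. In particular, the two-firm paradox is universal under Gaussian noise.*

Gumbel noise, for which $\log(f/F)$ is linear, lies on the boundary of this class. We also show that noise with polynomial tails does not have a universal paradox.

One might expect additional firms to strengthen the paradox, since shared mistakes then affect more hires. However, the second question has a negative answer as soon as a third firm is present.

**Proposition 1.2 (three or more firms, informal).** *For every $k\ge3$ and every private accuracy, there is a candidate distribution on which universal adoption strictly improves welfare whenever it is an equilibrium. This holds for every $n>k$ in the Gaussian model and for all large $n$ in the Mallows model.*

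The cause is an effect that needs two predecessors. Firms that share a ranking are less effective at removing good candidates than firms with equally accurate independent rankings. They can therefore leave a better pool to a third firm, which makes deviating more attractive.

## 2 Preliminaries

The candidates $[n]=\{1,\dots,n\}$ have values $x_1\ge\dots\ge x_n$, where $x$ is drawn from a joint distribution $\mathcal D$. We call $\mathcal D$ *admissible* if the values are integrable and almost surely distinct. Tied values appear only in intermediate constructions.

### 2.1 Ranking models and the hiring game

We consider two models of a ranking with accuracy $\theta>0$.

- A **random utility model** sorts the scores $\theta x_i+\varepsilon_i$ in decreasing order. The $\varepsilon_i$ are independent and identically distributed (i.i.d.) with a continuous positive density $f$ on $\mathbb R$. In the **Gaussian model** they are standard normal.
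- The **Mallows model** gives a ranking $\pi$ probability proportional to $e^{-\theta\,\mathrm{inv}(\pi)}$, where $\mathrm{inv}(\pi)$ counts the pairs $i<j$ with $j$ ranked before $i$.

Each of the $k$ firms chooses a strategy $A$ or $H$ without seeing $x$. All firms choosing $A$ use one ranking of accuracy $\theta_A$. Each firm choosing $H$ uses its own ranking of accuracy $\theta_H$. These rankings are independent given $x$. The firms hire in uniformly random order, and the payoff of a firm is the expected value of its hire.

For a word $s$ over $\{A,H\}$, let $V(s)$ be the expected value of the last hire when firms with strategies $s$ act in that order. Define

$$
W_A=\sum_{j=1}^kV(A^j),\qquad W_H=\sum_{j=1}^kV(H^j),\qquad W_{\rm dev}=\sum_{j=1}^kV(A^{j-1}H).
$$

Thus $W_A$ and $W_H$ are the welfare when all firms choose $A$ and $H$, respectively, and $W_{\rm dev}/k$ is the payoff of a single firm that deviates from all-$A$. Hence all-$A$ is a Nash equilibrium if and only if $W_A\ge W_{\rm dev}$. We regard $W_A$ and $W_{\rm dev}$ as functions of $\theta_A$.

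**Definition 2.1.** The *paradox occurs* at $(\mathcal D,\theta_H)$ if, for some $\theta_A>\theta_H$, strategy $A$ is strictly dominant and $W_A<W_H$. It is *universal* if it occurs for every admissible $\mathcal D$ and every $\theta_H>0$.

### 2.2 Standard analysis for two firms

In our notation, the two sufficient conditions of Kleinberg and Raghavan (2021) are

$$
V(AA)<V(AH)\quad\text{whenever }\theta_A=\theta_H, \tag{C1}
$$

$$
V(AH)<V(HH)\quad\text{whenever }\theta_A>\theta_H. \tag{C2}
$$

They call these *preference for the first position* and *preference for weaker competition*. The first says that a fresh ranking is more useful than an equally accurate one whose favorite has been taken. The second says that a firm prefers to follow a less accurate competitor.

### 2.3 Assumptions on the noise

Write $\bar F=1-F$ and $r=f/F$.

**Assumption 2.2.** The function $r$ is nonincreasing, and $f/\bar F$ is nondecreasing.

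**Assumption 2.3.** The function $\log r$ is strictly concave.

Assumption 2.2 holds whenever $f$ is log-concave (Bagnoli and Bergstrom, 2005). Monotonicity of $r$ has also been used to compare choice probabilities in bandit problems (Lee et al., 2024). For Gaussian noise, $r'=-r(z+r)$, and therefore

$$
(\log r)''(z)=-\bigl(1-zr(z)-r(z)^2\bigr)=-\operatorname{Var}(\varepsilon\mid\varepsilon<z)<0.
$$

For logistic noise, $r(z)=1/(1+e^z)$. Both distributions satisfy both assumptions.

## 3 The paradox with two firms

Our first result gives (C1), together with its analogue at later positions.

**Theorem 3.1.** *Under Assumption 2.3, if $\mathcal D$ is admissible and $\theta_A=\theta_H$, then*

$$
V(A^j)<V(A^{j-1}H)\qquad\text{for all }2\le j\le n-1.
$$

Under this assumption, a higher winning score is evidence of a better winner. Reusing a ranking conditions all remaining scores to lie below a threshold, so it lowers the expected value of the next hire.

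Condition (C2) needs a different argument. A more accurate competitor removes a better candidate, but this need not hurt the next firm. Removing a mediocre candidate who might be hired by mistake can help more than removing a very poor one who would almost never be hired. We handle this by decomposing both the gain in accuracy and the values into cuts of the true order, and showing that every pair of cuts contributes with the same sign.

**Theorem 3.2.** *Under Assumption 2.2, for every admissible $\mathcal D$ and every $\theta_H$, the value $V(AH)$ is strictly decreasing in $\theta_A$. In particular, (C2) holds.*

Together, these results answer the first question.

**Corollary 3.3.** *Let $k=2$ and $n\ge3$. Under Assumption 2.2, the paradox occurs for an admissible $\mathcal D$ and accuracy $\theta_H$ if and only if $V(AA)<V(AH)$ at $\theta_A=\theta_H$. Under Assumptions 2.2 and 2.3, it is universal. In particular, it is universal for Gaussian and logistic noise.*

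Thus (C1) is the only possible obstruction for log-concave noise, including Laplace noise. The next result shows that some restriction on the tails is necessary.

**Proposition 3.4.** *Suppose that $\bar F(tz)/\bar F(z)\to t^{-\alpha}$ for all $t>0$ and $F(-z)=O(z^{-\gamma})$ as $z\to\infty$, where $\alpha,\gamma>0$. If $k=2$ and $n>2+\alpha/\gamma$, then for every $\theta_H$ there is an admissible $\mathcal D$ with $W_A>W_H$ for all $\theta_A\ge\theta_H$.*

This applies to every Student-$t$ distribution with $n\ge4$. The proof uses one separated candidate and many tied ones. Lee et al. (2025) use a similar configuration to distinguish the roles of the two tails for perturbed-leader policies.

## 4 Failure of universality with three or more firms

We now turn to the second question.

**Theorem 4.1.** *Fix $k\ge3$ and $\theta_H>0$. Consider either the Gaussian model with any $n\ge k+1$, or the Mallows model with any $n\ge n_0(k,\theta_H)$ for a suitable finite $n_0$. There is an admissible $\mathcal D$ with the following properties.*

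1. *For every $\theta_A>0$, if all-$A$ is a Nash equilibrium, then $W_A>W_H$.*
2. *On a nonempty open interval of accuracies $\theta_A>\theta_H$, we have $W_H<W_A<W_{\rm dev}$.*

*The distribution $\mathcal D$ can be chosen to be a point mass. It can also be chosen to be the law of a sorted i.i.d. sample from a bounded distribution.*

The first property excludes the paradox even if strict dominance is weakened to equilibrium. The second says that universal adoption can benefit every firm while each firm prefers to deviate. Since welfare is constant when $n=k$, Corollary 3.3 and Theorem 4.1 give a complete classification for Gaussian noise.

**Corollary 4.2.** *In the Gaussian model with $2\le k\le n$, the paradox is universal if and only if $k=2$ and $n\ge3$.*

Both constructions use the following reduction.

**Lemma 4.3.** *In the Gaussian or Mallows model with $n>k\ge3$, an admissible $\mathcal D$ has both properties in Theorem 4.1 if, for some $\bar\theta>\theta_H$,*

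$$
W_A(\bar\theta)>W_H\qquad\text{and}\qquad W_{\rm dev}(\theta)>W_H\ \text{ for all }\theta\in[\theta_H,\bar\theta]. \tag{1}
$$

With two firms, $W_{\rm dev}(\theta_H)=W_H$ identically, so (1) cannot hold.

### 4.1 Gaussian model

We use values $(\eta,0,\dots,0,-L)$, with a slightly better candidate, the *star*, and a much worse one, the *lemon*. At nearly equal accuracies, firms sharing a ranking overlook the star more often than independent firms do. This gives the second inequality in (1). The probability of hiring the lemon is very sensitive to accuracy, which gives the first. The two effects can be combined because the lemon is almost always still available, so it contributes very little to $W_{\rm dev}-W_H$.

### 4.2 Mallows model

Here the values $(0,\dots,0,-1)$ suffice. Independent predecessors remove candidates with smaller indices, which increases the next firm's chance of hiring candidate $n$. For illustration, take $k=3$, $\theta_H=\log2$ and $\theta_A=\theta_H+t/n$. The formulas in Appendices A and F give, as $n\to\infty$,

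$$
2^nW_A\to-7e^{-t},\qquad 2^nW_{\rm dev}\to-5.609\ldots,\qquad 2^nW_H\to-5.694\ldots.
$$

As $t$ increases, adoption improves welfare before it becomes an equilibrium.

**Remark 4.4.** Theorem 4.1 concerns universality. It does not say that the paradox is rare for $k\ge3$, and the payoff differences in our constructions are small. We have not determined the smallest possible $n_0$ in the Mallows model.

## 5 Conclusion

We proved that the two-firm monoculture paradox holds under Gaussian noise for every candidate distribution on at least three candidates. We also showed that the corresponding statement fails for every larger number of firms, in both the Gaussian and the Mallows model. From three firms on, competition can lead to too little adoption of a shared algorithm as well as too much. Identifying the candidate distributions for which each outcome occurs is a natural next step.

## Appendix A. Basic properties of the ranking models

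The *relative rank* of a hire is $l$ if it has the $l$-th smallest index among the remaining candidates. Let $\mathrm{Geo}_m(q)$ be the law on $[m]$ with probabilities proportional to $q^{l-1}$. For sets of equal size, write $R\preceq R'$ if the $l$-th smallest element of $R$ is at most that of $R'$ for every $l$. This is equivalent to $|R\cap[t]|\ge|R'\cap[t]|$ for all $t$, so taking complements reverses the order.

We use three standard facts about a Mallows ranking with $q=e^{-\theta}$, each obtained by counting inversions (Fligner and Verducci, 1986; Doignon et al., 2004).

- **(M1)** Read from the top, the relative ranks are independent, with law $\mathrm{Geo}_m(q)$ when $m$ candidates remain.
- **(M2)** The order of $[n-1]$ is a Mallows ranking. Independently of it, candidate $n$ is in one of the first $l$ positions with probability $q^n(q^{-l}-1)/(1-q^n)$.
- **(M3)** Among sets $J$ of size $m$, the probability that $J$ fills the first $m$ positions is proportional to $\prod_{i\in J}q^i$.

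**Lemma A.1.** *If two sequences of hires have relative ranks $G_j\le G'_j$ for all $j$, then their hired sets satisfy $R_j\preceq R'_j$ after every step.*

*Proof.* Suppose that the sorted remaining sets satisfy $s_l\ge s'_l$ for all $l$, as they do initially. After step $j$, their $l$-th elements are $s_{l+\mathbf 1\{l\ge G_j\}}$ and $s'_{l+\mathbf 1\{l\ge G'_j\}}$. The first is still at least the second. Induction and complementation give the claim. ∎

**Lemma A.2.** *Fix $S=\{s_1<\dots<s_m\}$, and let $s_G$ be the first element of $S$ in a Mallows ranking of $[n]$. Then $G$ is stochastically at most $\mathrm{Geo}_m(q)$. The two laws differ if $n\ge3$ and $S=[n]\setminus\{2\}$.*

*Proof.* Exchanging $s_l$ and $s_{l+1}$ maps the rankings with $G=l+1$ bijectively to those with $G=l$, and removes at least one inversion. Hence $\Pr(G=l+1)\le q\Pr(G=l)$. The likelihood ratio of $G$ to $\mathrm{Geo}_m(q)$ is therefore nonincreasing, which implies stochastic domination. For $S=[n]\setminus\{2\}$ and $l=1$, the inequality is strict, since the exchange removes three inversions from a ranking that begins with $3,2,1$. ∎

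**Lemma A.3.** *The following statements hold.*

1. *In both models, $V(s)$ is jointly continuous in $(x,\theta_A)$ for deterministic values, and continuous in $\theta_A$ for admissible $\mathcal D$.*
2. *In both models, $W_A$ is nondecreasing in $\theta_A$.*
3. *In a random utility model, the expected value of the winner in a fixed set of at least two candidates with distinct values is strictly increasing in the accuracy.*

*Proof.* The probability of each ranking is continuous in $(x,\theta)$. In a random utility model this is because tied scores have probability zero. Dominated convergence gives the first statement.

In a random utility model, the top $j$ candidates of a set maximize $\theta\sum_{i\in J}x_i+\sum_{i\in J}\varepsilon_i$ over its subsets $J$ of size $j$. Comparing the maximizers at two accuracies shows that their total value is nondecreasing in $\theta$ for fixed noise. For $j=1$, the winner changes between any two accuracies with positive probability, since $f>0$. This proves the third statement, and the second for random utility models.

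In the Mallows model, $\mathrm{Geo}_m(e^{-\theta})$ is stochastically decreasing in $\theta$. The second statement follows from (M1) and Lemma A.1. ∎

## Appendix B. Proof of Theorem 3.1: preference for a fresh ranking

It suffices to consider fixed distinct values. Let $\theta=\theta_A=\theta_H$ and fix $S\subseteq[n]$ with $|S|\ge2$. Let $Y$ be the largest score in $S$, and let $I$ be the candidate attaining it. The joint density of $(I,Y)$ at $(i,y)$ is

$$
r(y-\theta x_i)\prod_{l\in S}F(y-\theta x_l).
$$

Consequently,

$$
m_S(y):=\mathbb E[x_I\mid Y=y]=\frac{\sum_{i\in S}x_i\,r(y-\theta x_i)}{\sum_{i\in S}r(y-\theta x_i)}.
$$

For $y<y'$, strict concavity of $\log r$ implies that $r(y'-\theta x_i)/r(y-\theta x_i)$ is strictly increasing in $x_i$. Reweighting a nondegenerate distribution by a strictly increasing positive function strictly increases its mean. Thus $m_S$ is strictly increasing. Since $Y$ has full support,

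$$
\mathbb E[x_I\mid Y<y]<\mathbb E[x_I]\qquad\text{for every }y\in\mathbb R. \tag{2}
$$

Now condition on the identities and scores of the first $j-1$ candidates in the shared ranking. Let $S$ be the remaining set, and let $y$ be the lowest of these $j-1$ scores. The shared scores in $S$ have their original law conditioned on $Y<y$. The conditional value of the next hire is therefore the left side of (2) under $A$, and the right side under $H$. Taking expectations completes the proof. ∎

## Appendix C. Proof of Theorem 3.2: preference for weaker competition

Fix $x_1>\dots>x_n$ and write $\theta=\theta_A$. Let $p_i(\theta)$ be the probability that $A$ ranks $i$ first. Let $w_{ij}$ be the probability that $H$ ranks $i$ first and $j$ second. The second firm loses its favorite exactly when both rankings have the same first candidate, so

$$
V(AH)=V(H)-\sum_i p_i(\theta)\sum_{j\ne i}w_{ij}(x_i-x_j). \tag{3}
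$$

**Comparison of the coefficients.** Assumption 2.2 implies that $f$ is bounded: $f\le r(0)$ on $[0,\infty)$ and $f\le f(0)/\bar F(0)$ on $(-\infty,0]$. We may therefore differentiate

$$
p_i(\theta)=\int f(z)\prod_{l\ne i}F\bigl(z+\theta(x_i-x_l)\bigr)\,dz
$$

under the integral. This gives $p_i'(\theta)=\sum_{j\ne i}c_{ij}(x_i-x_j)$, where

$$
c_{ij}=c_{ji}=\int r(y-\theta x_i)\,r(y-\theta x_j)\prod_{l=1}^nF(y-\theta x_l)\,dy>0.
$$

Conditioning on the second-highest score in the private ranking gives

$$
w_{ij}=\int\frac{\bar F(y-\theta_Hx_i)}{F(y-\theta_Hx_i)}\,\frac{f(y-\theta_Hx_j)}{F(y-\theta_Hx_j)}\prod_{l=1}^nF(y-\theta_Hx_l)\,dy>0.
$$

For $i<j$ and $l\notin\{i,j\}$, pointwise comparison of the integrands yields

$$
c_{il}\ge c_{jl},\qquad w_{il}\ge w_{jl},\qquad w_{ij}\ge w_{ji}. \tag{4}
$$

These inequalities use the monotonicity of $r$, of $\bar F/F$, and of $f/\bar F$, respectively.

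**Decomposition into cuts.** For $a\in[n-1]$, let $d_a=x_a-x_{a+1}>0$. Then

$$
x_i-x_j=\sum_{a=1}^{n-1}d_a\bigl(\mathbf 1\{i\le a\}-\mathbf 1\{j\le a\}\bigr).
$$

For $a,b\in[n-1]$, define

$$
g_i^a=\begin{cases}\sum_{j>a}w_{ij},&i\le a,\\ -\sum_{j\le a}w_{ij},&i>a,\end{cases}
\qquad
e_i^b=\begin{cases}\sum_{j>b}c_{ij},&i\le b,\\ -\sum_{j\le b}c_{ij},&i>b.\end{cases}
$$

Differentiating (3), we obtain

$$
-\frac{d}{d\theta}V(AH)=\sum_{a,b=1}^{n-1}d_ad_b\sum_{i=1}^ne_i^bg_i^a.
$$

We show that every inner sum is positive.

*Case $b\le a$.* By the symmetry of $c$,

$$
\sum_ie_i^bg_i^a=\sum_{i\le b<j}c_{ij}\,(g_i^a-g_j^a).
$$

Here $i\le a$. If $j\le a$, the second inequality in (4) gives $g_i^a\ge g_j^a$. If $j>a$, then $g_i^a>0>g_j^a$. All terms are nonnegative, and those with $j=n$ are positive.

*Case $b>a$.* For $i>b$, both $e_i^b$ and $g_i^a$ are negative, so these terms are positive. The remaining terms sum to

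$$
\sum_{i\le a}e_i^b\sum_{j>a}w_{ij}-\sum_{a<j\le b}e_j^b\sum_{i\le a}w_{ji}
\ \ge\ \sum_{i\le a}\ \sum_{a<j\le b}\bigl(e_i^bw_{ij}-e_j^bw_{ji}\bigr).
$$

For $i<j\le b$, the first and third inequalities in (4) give $e_i^b\ge e_j^b>0$ and $w_{ij}\ge w_{ji}$. The right side is therefore nonnegative.

Thus $V(AH)$ is strictly decreasing in $\theta_A$ for every fixed $x$, and hence also after averaging over $\mathcal D$. At $\theta_A=\theta_H$ it equals $V(HH)$, which gives (C2). ∎

## Appendix D. Proofs of the remaining results for two firms

### D.1 Proof of Corollary 3.3

At $\theta_A=\theta_H$, we have $W_A-W_H=V(AA)-V(AH)$. If this is nonnegative, Lemma A.3 gives $W_A\ge W_H$ for all $\theta_A>\theta_H$, and the paradox does not occur.

Suppose that it is negative. We use a continuity argument as in Kleinberg and Raghavan (2021). As $\theta_A\to\infty$, dominated convergence gives $W_A\to\mathbb E[x_1+x_2]$. This limit exceeds $W_H$, because $n\ge3$ and every ranking has positive probability. Let $\theta^*>\theta_H$ be the smallest accuracy at which $W_A=W_H$. By (C2),

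$$
W_{\rm dev}(\theta^*)=V(H)+V(AH)<W_H=W_A(\theta^*).
$$

For $\theta_A$ slightly below $\theta^*$, we therefore have $W_{\rm dev}<W_A<W_H$. In particular, $A$ is the strict best response to $A$. The third part of Lemma A.3 gives $V(A)>V(H)$ and $V(HA)>V(HH)$, so $A$ is also the strict best response to $H$. Hence the paradox occurs. Universality under both assumptions follows from Theorem 3.1. ∎

### D.2 Proof of Proposition 3.4

By rescaling the values, assume $\theta_H=1$. Take $x=(0,\dots,0,-L)$ and $\theta_A=1$, and let $L\to\infty$. Regular variation gives $\bar F(L)=L^{-\alpha+o(1)}$ and $\bar F(L+c)/\bar F(L)\to1$ for each fixed $c$.

The first firm leaves candidate $n$ with probability $1-o(1)$. If $M$ is the maximum of $n-2$ independent noise variables, Fatou's lemma gives

$$
-V(HH)/L=(1-o(1))\,\mathbb E[\bar F(L+M)]\ge(1-o(1))\bar F(L).
$$

Let $u(z)=F(z)^{n-2}\bar F(z)$, which vanishes at $\pm\infty$. Then $-V(AA)/L=(n-1)\mathbb E[u(\varepsilon-L)]$. For every $c>0$,

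$$
\mathbb E[u(\varepsilon-L)]\le F(-L/2)^{n-2}+\bigl(\bar F(L-c)-\bar F(L+c)\bigr)+\bar F(L/2)\sup_{|z|>c}u(z).
$$

The three terms cover $\varepsilon\le L/2$, $|\varepsilon-L|\le c$, and the remaining event. The first is $o(\bar F(L))$ because $(n-2)\gamma>\alpha$, and the second is $o(\bar F(L))$ by regular variation. The third, divided by $\bar F(L)$, tends to $2^\alpha\sup_{|z|>c}u(z)$. Letting $c\to\infty$ shows that $-V(AA)/L=o(\bar F(L))$.

Thus $W_A(\theta_H)>W_H$ for large $L$. By Lemma A.3, this survives a small perturbation that makes the values distinct, and it extends to all $\theta_A\ge\theta_H$. ∎

## Appendix E. Proof of Theorem 4.1: reduction and Gaussian model

### E.1 Proof of Lemma 4.3

We first show that

$$
W_A<W_{\rm dev}\qquad\text{whenever }\theta_A\le\theta_H. \tag{5}
$$

In the Gaussian model, replace the last firm in $A^j$ by a firm with a fresh ranking of accuracy $\theta_A$. This leaves its payoff unchanged for $j=1$, and strictly increases it for $2\le j\le k$ by Theorem 3.1. Raising its accuracy to $\theta_H$ cannot lower the payoff, by Lemma A.3.

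In the Mallows model, condition on the remaining set. By (M1) and Lemma A.2, the relative rank of the next hire is stochastically no larger under $H$ than under $A$. The laws differ at position $2$ when candidate $2$ was hired first. Since the values are distinct, (5) follows.

Now suppose that $W_A\ge W_{\rm dev}$. By (5), $\theta_A>\theta_H$. If $\theta_A\le\bar\theta$, then (1) gives $W_A\ge W_{\rm dev}>W_H$. If $\theta_A>\bar\theta$, then $W_A\ge W_A(\bar\theta)>W_H$. This proves the first property.

Let $\theta^\circ$ be the first point of $[\theta_H,\bar\theta]$ at which $W_A\ge W_{\rm dev}$, or $\bar\theta$ if there is none. Then $\theta^\circ>\theta_H$ and $W_A(\theta^\circ)>W_H$. By continuity, the second property holds on an open interval with right endpoint $\theta^\circ$. ∎

**Removing ties.** The inequalities in (1) are strict and involve a compact interval of accuracies. By the joint continuity in Lemma A.3, they survive uniformly small perturbations of bounded values. We may thus construct examples with ties, and then separate the values deterministically or add small i.i.d. uniform variables.

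### E.2 A market with one star

In the rest of this appendix the noise is Gaussian. By rescaling the values, assume $\theta_H=1$. All estimates are uniform in $\theta=\theta_A\in[1,2]$, with constants depending only on $n$ and $k$ unless indicated otherwise.

Consider $N\in\{n-1,n\}$ candidates with values $(\eta,0,\dots,0)$, and let $\eta\downarrow0$. Note that $N\ge k$. Let $Z_1>\dots>Z_N$ be the order statistics of $N$ standard normal variables, and put $m_l=N-l+1$. By a change of measure, the shared ranking places the star at position $l$ with probability

$$
\frac1N\mathbb E\bigl[e^{\theta\eta Z_l-\theta^2\eta^2/2}\bigr]=\frac{1+\theta\eta\,\mathbb EZ_l}{N}+O(\eta^2).
$$

Let $a_l$ be this probability conditional on the star not being in the first $l-1$ positions. Let $h_l$ be the probability that an $H$ firm at position $l$ hires the star when it is available. Since the other values are tied, $h_l$ does not depend on which of them were hired. We have

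$$
a_l=\frac{1+\theta\eta v_l}{m_l}+O(\eta^2),\qquad h_l=\frac{1+\eta u_l}{m_l}+O(\eta^2),
$$

where $v_l=\mathbb E\bigl[Z_l-m_l^{-1}\sum_{i\ge l}Z_i\bigr]$, and $u_l$ is the expected difference between the maximum and the average of $m_l$ standard normal variables.

Clearly $u_1=v_1$. We claim that

$$
u_l>v_l\qquad\text{for }2\le l\le N-1. \tag{6}
$$

Given $Z_{l-1}=y$, the remaining $m_l$ variables are a sorted i.i.d. sample distributed as $T(\varepsilon)$, where $T(z)=F^{-1}(F(y)F(z))<z$. Since $r$ is strictly decreasing for Gaussian noise,

$$
0<T'(z)=\frac{r(z)}{r(T(z))}<1.
$$

Thus $T$ preserves order and strictly shrinks the distance from the maximum to every other sample point. This proves (6).

Using $\prod_{l<j}(1-1/m_l)=m_j/N$, we obtain

$$
\begin{aligned}
V(A^{j-1}H)-V(H^j)&=\eta h_j\Bigl(\prod_{l<j}(1-a_l)-\prod_{l<j}(1-h_l)\Bigr)\\
&=\frac{\eta^2}{N}\sum_{l<j}\frac{u_l-\theta v_l}{N-l}+O(\eta^3).
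\end{aligned}
$$

Also, $V(A^j)$ and $V(H^j)$ both equal $\eta/N+O(\eta^2)$. Summing over $j$ gives

$$
W_{\rm dev}-W_H=\eta^2\kappa_N(\theta)+O(\eta^3),\qquad W_A-W_H=O(\eta^2), \tag{7}
$$

where

$$
\kappa_N(\theta)=\frac1N\sum_{l=1}^{k-1}\frac{k-l}{N-l}\,(u_l-\theta v_l).
$$

Because $k\ge3$, the sum contains $l=2$, and (6) gives $\kappa_N(1)>0$. Fix $\bar\theta\in(1,2]$ such that $\kappa_{n-1}$ and $\kappa_n$ are positive on $[1,\bar\theta]$.

### E.3 A market with one lemon

Now consider $n$ candidates with values $(0,\dots,0,-L)$, and let $L\to\infty$. Define

$$
B_m(L)=\Pr\Bigl(\varepsilon_0-L>\max_{1\le i\le m}\varepsilon_i\Bigr),\qquad \beta=B_{n-k}(L).
$$

Then $0<\beta\le B_1(L)\le e^{-L^2/4}$. A firm in the first $k$ positions can hire the lemon only if the lemon beats at least $n-k$ others in its ranking. For any strategies, a union bound gives

$$
\Pr(\text{the lemon is hired})\le k2^n\beta. \tag{8}
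$$

This remains valid if the other candidates have nonnegative values.

For any word $s$ of length $j-1<k$, it follows that $V(sH)=-LB_{n-j}(L)(1-O(\beta))$. Since $B_{n-j}(L)\le\beta$,

$$
W_{\rm dev}-W_H=O(L\beta^2). \tag{9}
$$

Moreover, $W_H\le V(H^k)=-L\beta(1-O(\beta))$, whereas $W_A(\bar\theta)\ge-L2^nB_{n-k}(\bar\theta L)$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). The event defining $B_m(L)$ is convex in $(\varepsilon,L)$, so $B_m$ is log-concave. Consequently,

$$
\frac{B_{n-k}(\bar\theta L)}{B_{n-k}(L)}\le\Bigl(\frac{B_{n-k}(L)}{B_{n-k}(0)}\Bigr)^{\bar\theta-1}\to0,
$$

and therefore

$$
W_A(\bar\theta)-W_H\ge(1-o(1))L\beta. \tag{10}
$$

### E.4 Deterministic values

Take $x=(\eta,0,\dots,0,-L)$ with $\eta=\sqrt\beta$. Let $V_{\rm star}$ refer to the market of Section E.2 with $N=n-1$, and let $V_{\rm lemon}$ refer to that of Section E.3. We claim that every word $s$ of length at most $k$ satisfies

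$$
V(s)=V_{\rm star}(s)+V_{\rm lemon}(s)+o(\beta). \tag{11}
$$

Write

$$
V(s)=\eta\Pr(\text{the last hire is the star})-L\Pr(\text{the last hire is the lemon}).
$$

Deleting the lemon while keeping all other scores changes no hire unless the lemon was hired. By (8), the first term is $V_{\rm star}(s)+O(\eta\beta)$.

For the second term, compare the law of the scores with that in the lemon market. They differ by shifts of size at most $2\eta$ in at most $k$ independent standard normal coordinates. Their likelihood ratio $\Lambda$ thus satisfies $\|\Lambda-1\|_4=O(\eta)$ under the lemon market. By Hölder's inequality and (8), the probability that the last hire is the lemon changes by $O(\eta\beta^{3/4})$. The total error is $O(\beta^{3/2}+L\beta^{5/4})=o(\beta)$, which proves (11).

Combining (7) and (9)–(11), we obtain uniformly on $[1,\bar\theta]$ that

$$
W_{\rm dev}(\theta)-W_H=\beta\bigl(\kappa_{n-1}(\theta)+o(1)\bigr),
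\qquad
W_A(\bar\theta)-W_H\ge(1-o(1))L\beta-O(\beta).
$$

Both are positive for large $L$, so (1) holds.

### E.5 Independent values

By (7), we can fix $\eta>0$ such that the star market with $N=n$ satisfies $W_{\rm dev}-W_H\ge c>0$ on $[1,\bar\theta]$. Let each value independently equal $\eta$ with probability $\beta\xi$, equal $-L$ with probability $\xi$, and equal $0$ otherwise.

The market in which all values vanish contributes nothing. Two or more nonzero values occur with probability $O(\xi^2)$. Hence (9) and (10) give

$$
\begin{aligned}
W_{\rm dev}(\theta)-W_H&\ge n\xi\bigl(c\beta-O(L\beta^2)\bigr)-O_L(\xi^2),\\
W_A(\bar\theta)-W_H&\ge n\xi\bigl((1-o(1))L\beta-O(\beta)\bigr)-O_L(\xi^2),
\end{aligned}
$$

where the constant in $O_L$ may depend on $L$. Choose $L$ so large that both expressions in parentheses are positive, and then choose $\xi$ small. This gives (1). Removing ties and applying Lemma 4.3 completes the Gaussian case. ∎

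## Appendix F. Proof of Theorem 4.1: Mallows model

Fix $k\ge3$ and $q=e^{-\theta_H}$, and let $n\to\infty$. Set

$$
x=(0,\dots,0,-1),\qquad \bar\theta=\theta_H+n^{-1/2},\qquad \tau_n=\frac{q^n}{1-q^n}.
$$

### F.1 The probability of hiring the last candidate

Let $R\subseteq[n-1]$ be a hired set with $|R|<k$. In a Mallows ranking of $[n-1]$ with parameter $q$, let $N_R$ be the length of the longest initial segment contained in $R$. An $H$ firm hires candidate $n$ exactly when $n$ is inserted in one of the first $N_R+1$ positions. By (M2), this has probability $\tau_nQ(R)$, where

$$
Q(R)=\mathbb E\bigl[q^{-N_R-1}\bigr]-1=(q^{-1}-1)\sum_{m=0}^{|R|}q^{-m}\Pr(N_R\ge m). \tag{12}
$$

Set $Q(R)=0$ if $n\in R$, so that $0\le Q\le q^{-k}$. Let $R_j^A$ and $R_j^H$ be the sets hired by $A^j$ and $H^j$. Then

$$
W_{\rm dev}-W_H=\tau_n\sum_{j=0}^{k-1}\bigl(\mathbb EQ(R_j^H)-\mathbb EQ(R_j^A)\bigr). \tag{13}
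$$

By (M3), $\Pr(N_R\ge m)$ equals $\sum_{J\subseteq R,\,|J|=m}\prod_{i\in J}q^i$ times a positive constant that does not depend on $R$. Every term of (12) therefore weakly decreases when an element of $R$ is replaced by a larger one. The probabilities that candidates $1$ and $2$ are ranked first differ by at least $(1-q)^2$. Keeping only the term $m=1$, we find that sets $R\preceq R'$ in $[n-1]$ satisfy

$$
Q(R)-Q(R')\ge(1-q)^3\,\mathbf 1\{1\in R\setminus R'\}. \tag{14}
$$

### F.2 Comparison at equal accuracy

Let $\theta_A=\theta_H$. By (M1) and Lemma A.2, we can couple the two processes step by step so that each relative rank under $H$ is at most the corresponding rank under $A$. Lemma A.1 gives $R_j^H\preceq R_j^A$. Thus $Q(R_j^H)\ge Q(R_j^A)$: this follows from (14) if $n\notin R_j^A$, and from $Q(R_j^A)=0$ otherwise. Every term of (13) is therefore nonnegative.

Since $k\ge3$, the sum contains $j=2$. By (14), this term is at least

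$$
(1-q)^3\bigl(\Pr(1\in R_2^H)-\Pr(1\in R_2^A)-\Pr(n\in R_2^A)\bigr).
$$

The last probability tends to zero by (M2). To compare the first two, condition on the first hire, which has the same law in both processes. Every first hire contributes a nonnegative difference, by Lemma A.2.

The first hire is candidate $2$ with probability $q(1-q)+o(1)$. After this hire, an $A$ firm takes candidate $1$ with probability $1-q+o(1)$. An $H$ firm takes candidate $1$ if its ranking begins with $1$ or with $2,1$, which has probability $(1-q)+q(1-q)^2+o(1)$. This case contributes $q^2(1-q)^3+o(1)$ to the difference. Hence

$$
W_{\rm dev}(\theta_H)-W_H\ge\tau_n\bigl(q^2(1-q)^6-o(1)\bigr). \tag{15}
$$

### F.3 Completion of the proof

Uniformly over $\theta\in[\theta_H,\bar\theta]$ and $n-k\le m\le n$, the law $\mathrm{Geo}_m(e^{-\theta})$ converges in total variation to the geometric law with ratio $q$. By (M1), the laws of $R_j^A$ at accuracies $\theta$ and $\theta_H$ are therefore at distance $o(1)$ for $j<k$. Since $Q$ is bounded and does not depend on $\theta_A$, (13) shows that (15) holds uniformly on $[\theta_H,\bar\theta]$.

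For the welfare comparison, (M2) gives

$$
W_A(\bar\theta)\ge-e^{-\bar\theta(n-k)}=-q^{n-k}e^{-(n-k)/\sqrt n}=-o(\tau_n),
$$

whereas $W_H\le V(H)=-\tau_n(q^{-1}-1)$. Thus (1) holds for these deterministic values for all large $n$.

Finally, fix such an $n$, and let each value independently equal $-1$ with probability $\xi$ and $0$ otherwise. The expected sorted vector is $n\xi\,(0,\dots,0,-1)+O_n(\xi^2)$. In the Mallows model every payoff is linear in this vector, with coefficients in $[0,1]$. Hence (1) also holds for these i.i.d. values when $\xi$ is small. Removing ties and applying Lemma 4.3 completes the proof. ∎
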